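# A SHORT PROOF OF THE THEOREM OF DILIBERTO AND STRAUS

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Let $z$ be a continuous real function on the closed unit square $R$. With $\|\cdot\|$ denoting the supremum norm, put

$$\mu[z]=\inf\|z-f-g\|,$$

where $f=f(x)$ and $g=g(y)$ range over the continuous functions of one variable. The RAND Corporation asked how $\mu[z]$, and a nearly best pair $f,g$, can be found.

Diliberto and Straus [4] answered with a *leveling process*, which alternately subtracts a best function of $x$ and a best function of $y$. Their main result [4, Theorems 1–3] has two parts. The norms of the successive remainders tend to $\mu[z]$, and $\mu[z]$ is the supremum of the alternating averages of $z$ over closed polygons with sides parallel to the axes.

This note gives a short proof of that result. The proof occupies §3 and quotes nothing. In §4 we note that it also covers the version for bounded functions [4, Theorem 3*]. The last two sections contain by-products: convergence of the norms for two summands on general domains, and the error bound $\|z\|/\sqrt n$ after $n$ steps on a product domain.

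**2. The role of open chains.** The proof in [4] goes to a late stage of the process, where the norms are nearly constant, and traces nearly extremal points backward. Each point must be estimated at each step, and the errors double from step to step. The tolerance, the stage and the number of steps must therefore be adjusted to one another.

Golomb [5] isolated the symmetry behind that argument, the "centrality" of the leveling maps, and obtained a theorem for two subspaces of a Banach space whose sum is closed. See also Light and Cheney [7, 8] and Khavinson [6]. The more recent direct proof of Asgarova and Ismailov [2], for two algebras with closed sum, uses the backward construction with doubling errors and then takes a weak* limit.

We estimate no individual points. We record only the largest alternating sum over open chains of each length. After a leveling step, this number is at most the mean of the previous numbers for the two neighboring lengths. Its upper limit is therefore a convex function of the length, and the theorem follows because a convex sequence cannot grow more slowly than it starts.

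The alternating sums, the prolongation of a chain by an extremal point, the closing of a chain, and the enclosure of $\mu[z]$ between two bounds all come from [4]. The step that appears to be new is Lemma 2, where the prolonged chain is averaged with a shortened one. It has relatives elsewhere. The maximum of an infinity subharmonic function over a ball is a convex function of the radius (see [1]). Schulman and Sinclair [10] compare the related max-balancing of finite matrices with heat flow, and obtain bounds that depend on the size of the matrix.

**3. The main theorem.** To *level $z$ vertically* is to subtract from it the function

$$c(x)=\tfrac12\Big[\max_y z(x,y)+\min_y z(x,y)\Big],$$

which is continuous because $z$ is uniformly continuous. Horizontal leveling is defined by interchanging $x$ and $y$. Put $z_1=z$, and obtain $z_{n+1}$ by leveling $z_n$ vertically for odd $n$ and horizontally for even $n$.

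A *chain* is a sequence $p_1,\dots,p_{2k}$ of points of $R$ whose sides $p_1p_2,\ p_2p_3,\dots$ are alternately vertical and horizontal. Repeated points and sides of length zero are allowed. The chain is called *vertical* if it begins, and hence ends, with a vertical side. *Horizontal* chains are defined likewise. The *sum* of $z$ over the chain is

$$z(p_1)-z(p_2)+\cdots+z(p_{2k-1})-z(p_{2k}).$$

Let $V_k[z]$ and $H_k[z]$ be the suprema of this sum over the vertical and over the horizontal chains of $2k$ points, with $V_0=H_0=0$. They are nonnegative, since a constant chain has sum zero.

A vertical chain is *closed* if $p_{2k}p_1$ is horizontal. These are the "permissible lines" of [4]. Define

$$\pi[z]=\sup\frac1{2k}\,\big|z(p_1)-z(p_2)+\cdots-z(p_{2k})\big|,$$

the supremum being over all closed chains of all lengths.

**LEMMA 1.** *For all $n\ge1$ and $k\ge0$,*

$$\pi[z]\le\mu[z]\le\|z_n\|\qquad\text{and}\qquad V_k[z]\le 2k\,\pi[z]+2\|z\|.$$

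*Proof.* In the sum over a closed chain, $f(x)$ cancels along the vertical sides and $g(y)$ along the horizontal ones. Thus $\pi[z]=\pi[z-f-g]\le\|z-f-g\|$, and so $\pi[z]\le\mu[z]$. Each $z_n$ has the form $z-f-g$, so $\mu[z]\le\|z_n\|$. Finally, a vertical chain becomes closed when its last point is moved vertically to the height of its first point. This changes the sum by at most $2\|z\|$. ∎

**LEMMA 2.** *If $w=z-c$ is obtained by leveling $z$ vertically, then $2\|w\|=V_1[z]$ and*

$$2H_k[w]\le V_{k-1}[z]+V_{k+1}[z]\qquad(k\ge1).$$

*The same holds for horizontal leveling, with $V$ and $H$ interchanged.*

*Proof.* Both $2\|w\|$ and $V_1[z]$ equal the greatest oscillation of $z$ on a vertical line.

Let $p_1,\dots,p_{2k}$ be a horizontal chain. Its interior points are paired by vertical sides, along which $c$ cancels. Hence the sum of $w$ over the chain is $w(p_1)+I-w(p_{2k})$, where

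$$I=-z(p_2)+z(p_3)-\cdots+z(p_{2k-1})\qquad(I=0\text{ if }k=1).$$

Let $p_0$ minimize $z$ on the vertical line through $p_1$, and let $p_{2k+1}$ maximize $z$ on the vertical line through $p_{2k}$. By the definition of $c$,

$$2c(p_1)\ge z(p_0)+z(p_1),\qquad 2c(p_{2k})\le z(p_{2k})+z(p_{2k+1}).$$

Therefore

$$2\big[w(p_1)+I-w(p_{2k})\big]\le I+\big[-z(p_0)+z(p_1)+I-z(p_{2k})+z(p_{2k+1})\big].\tag{1}$$

The two terms on the right are the sums of $z$ over the vertical chains $p_{2k-1},\dots,p_2$ and $p_{2k+1},\dots,p_0$. They are at most $V_{k-1}[z]$ and $V_{k+1}[z]$ respectively. The last assertion follows by symmetry. ∎

**THEOREM 1** (Diliberto and Straus). *For every continuous $z$ on $R$,*

$$\lim_{n\to\infty}\|z_n\|=\mu[z]=\pi[z].$$

*Proof.* Let $a_n(k)$ be $V_k[z_n]$ for odd $n$ and $H_k[z_n]$ for even $n$. By Lemma 2, $a_n(1)=2\|z_{n+1}\|$ and

$$2a_{n+1}(k)\le a_n(k-1)+a_n(k+1)\qquad(k\ge1).\tag{2}$$

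The bound

$$0\le a_n(k)\le 2k\,\pi[z]+2\|z\|\qquad(k\ge0)\tag{3}$$

holds for $n=1$ by Lemma 1. Since its right side is affine in $k$ and $a_n(0)=0$, it holds for every $n$ by (2).

Thus $a(k)=\limsup_n a_n(k)$ is finite, and (2) gives $2a(k)\le a(k-1)+a(k+1)$. The differences $a(k+1)-a(k)$ are therefore nondecreasing. As $a(0)=0$, we get

$$k\,a(1)\le a(k)\le 2k\,\pi[z]+2\|z\|.$$

Dividing by $2k$ and letting $k\to\infty$ gives $\limsup_n\|z_n\|=\tfrac12a(1)\le\pi[z]$. Since $\pi[z]\le\mu[z]\le\|z_n\|$ for every $n$, the theorem is proved. ∎

**4. The bounded case.** Let $z$ be a bounded real function on a product $X\times Y$ of nonempty sets. Define the leveling process with sup and inf in place of max and min. Let $\mu^*[z]$ be the infimum of $\|z-f-g\|$ over all real functions $f$ on $X$ and $g$ on $Y$.

**THEOREM 2.** *For every bounded $z$ on $X\times Y$, we have $\lim\|z_n\|=\mu^*[z]=\pi[z]$.*

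*Proof.* In Lemma 2, choose $p_0$ and $p_{2k+1}$ so that the values of $z$ there are within $\epsilon$ of the infimum and the supremum. This adds $2\epsilon$ to the right side of (1). As $\epsilon>0$ is arbitrary, the lemma stands. The rest of §3 applies with $\mu^*$ in place of $\mu$. ∎

For the square this is Theorem 3* of [4]. Together with Theorem 1, it gives their corollary that $\mu[z]=\mu^*[z]$ for continuous $z$.

**5. The case of a general domain.** The product structure was needed only to close a chain, and convergence of the norms can be proved without doing so. Let $S$ be a nonempty set with two partitions, whose classes we call vertical and horizontal lines. Chains and the leveling of bounded functions are defined as before, and Lemma 2 holds with the proof given in §§3–4.

**THEOREM 3.** *For every bounded $z$ on $S$,*

$$\lim_{n\to\infty}\|z_n\|=\inf\|z-f-g\|,$$

*where $f$ and $g$ range over the bounded functions that are constant on vertical and on horizontal lines respectively.*

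*Proof.* Fix such $f$ and $g$. Over a vertical chain, $f$ cancels entirely and $g$ cancels except at the two ends. This familiar observation (compare [2, (2.10)]) gives

$$V_k[z]\le 2k\,\|z-f-g\|+2\|g\|.$$

With this bound on the right side of (3), the proof of Theorem 1 yields $\limsup\|z_n\|\le\|z-f-g\|$. Conversely, every $z_n$ is itself of the form $z-f-g$. ∎

Now let $S$ be a compact Hausdorff space, and let $A_1,A_2$ be closed subalgebras of the real algebra $C(S)$ containing the constants. Put two points in the same class of the $i$th partition if no function in $A_i$ separates them.

**COROLLARY.** *Suppose that, for $i=1,2$, leveling a continuous function along the $i$th partition always subtracts an element of $A_i$. Then $\|z_n\|\to\operatorname{dist}(z,A_1+A_2)$ for every $z\in C(S)$.*

*Proof.* The distance is at least the infimum in Theorem 3. It is at most $\|z_n\|$, because $z-z_n\in A_1+A_2$. ∎

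The hypothesis holds under the "C-property" assumed in [2], which says that the maxima and minima of a continuous function over the classes vary continuously. Theorem 2.3 of [2] reaches the same conclusion under the further assumption that $A_1+A_2$ is closed, and its authors ask whether closedness can be dropped. The corollary shows that it can.

The restriction to two summands is necessary. Section 5 of [4] asserts that leveling succeeds for any number of summands, but this was refuted by Aumann [3] and Medvedev [9]. For a quick check, put $s=x_1+x_2+x_3$ on $[-1,1]^3$ and $z=\max(-1,\min(s,1))$. On every section $x_i=\text{const}$ the function $z$ has maximum $1$ and minimum $-1$. Leveling therefore never changes it, and the norm stays at $1$. Yet $\|z-s/2\|=1/2$.

**6. The speed of the leveling process.** Diliberto and Straus raised the question of a modulus of convergence for $\|z_n\|$. Inequality (2) supplies one, by comparison with the discrete heat equation.

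Let $W_m$ be the sum of $m$ independent fair signs $\pm1$, and let $\beta_m=\Pr(W_m\in\{0,1\})$. Then $\beta_0=1$ and

$$\beta_{2r-1}=\beta_{2r}=\prod_{j=1}^r\frac{2j-1}{2j}\qquad(r\ge1).$$

The square of the $j$th factor lies between $(j-1)/j$ and $(2j-1)/(2j+1)$, and it equals $1/4$ for $j=1$. Multiplying, we find $1/(4r)\le\beta_{2r}^2\le1/(2r+1)$.

**THEOREM 4.** *For every bounded $z$ on a product $X\times Y$ and every $n\ge1$,*

$$0\le\|z_{n+1}\|-\pi[z]\le\beta_{n-1}\|z\|\le\frac{\|z\|}{\sqrt n}.$$

*Proof.* Put $u_m(k)=\Pr(-k<W_m\le k)$. Then $u_m(0)=0$. For $k\ge1$ we have $u_0(k)=1$ and

$$2u_{m+1}(k)=\Pr(-k-1<W_m\le k-1)+\Pr(-k+1<W_m\le k+1)=u_m(k-1)+u_m(k+1).$$

Lemma 1, inequality (2) and induction on $n$ now give

$$a_n(k)\le 2k\,\pi[z]+2\|z\|\,u_{n-1}(k).$$

Take $k=1$. ∎

For continuous $z$ on the square, any $n\ge\|z\|^2/\epsilon^2$ steps thus determine $\mu[z]$ to within $\epsilon$, and produce $f,g$ with $\|z-f-g\|\le\mu[z]+\epsilon$.

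For bounded functions the order $n^{-1/2}$ cannot be improved. In $\mathbb Z\times\mathbb Z$ take the staircase $q_{2i}=(i,i)$, $q_{2i+1}=(i,i+1)$. Every vertical or horizontal line contains exactly two of its points, $q_j$ and $q_{j+1}$; call that line $L_j$. Put $b_m(j)=\frac12\Pr(W_m\in\{j,j+1\})$. Let $z(q_j)=(-1)^j(1+b_0(j))$, and let $z=0$ off the staircase. We claim that for all $m\ge0$,

$$z_{m+1}(q_j)=(-1)^j\big(1+b_m(j)\big),\qquad |z_{m+1}|\le1\ \text{ off the staircase}.$$

Suppose this holds up to $m$. The extreme values on each line then occur on the staircase. The next step acts on the lines $L_j$ with $j\equiv m\pmod2$, and replaces $b_m(j)$ and $b_m(j+1)$ by their mean, which is $b_{m+1}(j)=b_{m+1}(j+1)$.

Write $T_m(j)=\sum_{i>j}b_m(i)$. Only the steps that level $L_j$ change this tail, and each subtracts along $L_j$ the change in the tail multiplied by $(-1)^j$. The total subtracted along $L_j$ is therefore $(-1)^j\big(T_{m+1}(j)-T_0(j)\big)$. By symmetry, every tail lies in $[0,\frac12]$ if $j\ge-1$, and in $[\frac12,1]$ if $j\le-1$. Each total is thus at most $\frac12$ in absolute value. Since a point lies on just two lines, the claim follows for $m+1$.

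Hence $\|z_{n+1}\|=1+\frac12\beta_n$, and Theorem 2 gives $\pi[z]=1$. The error after $n$ steps is $\frac12\beta_n\ge1/(4\sqrt n)$. Composing $z$ in each variable with a map of $[0,1]$ onto $\mathbb Z$ transfers the example to the square. It is then discontinuous, and we make no claim of sharpness for continuous functions.
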